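# Three time scales of meta-learning representation for teachers with information exponent at least two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear networks, both MAML and its first-order approximations can learn a representation shared across tasks. We show that in nonlinear networks with finitely many examples per task, these algorithms can behave very differently. We use the teacher-student scenario of Wang, Yip and Li, with Gaussian inputs of dimension $N$, fixed widths, and one inner step from zero output weights. The teacher units are orthonormal, the student units have unit norm, and the outer learning rate is small. The activation is even or odd, has information exponent $s\ge2$, and its square has a nonzero second Hermite coefficient. For fixed sample sizes and inner learning rate, exact MAML stays uncorrelated with the teacher for $e^{N^c}$ tasks. First-order ANIL, at its best constant outer rate, needs $N^{2s-1+o(1)}$ tasks. Once the number $P$ of training examples exceeds an explicit constant, the same first-order update without a validation set needs only order $N\log N$ tasks. With matched widths, large $P$ and a suitable inner rate, it recovers every teacher unit. The failure of MAML persists up to $P=N^{s-1-\varepsilon}$, and this exponent is sharp for inner rates below twice the student width.

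## I. Introduction

Meta-learning uses many related tasks to prepare a model for a new task on which data are scarce. Model-agnostic meta-learning (MAML) adapts the model to a task by a gradient step and evaluates the result on held-out examples. It then differentiates this validation loss through the step [1]. Much of its success has been attributed to a representation that is reused across tasks, which motivated the almost-no-inner-loop (ANIL) algorithm [2]. Two shortcuts are common: dropping the second derivatives, and dropping the validation set [1,3]. With neither shortcut, the update is an unbiased stochastic gradient of the meta-generalization error.

Existing theory gives reasons to trust this update. Exact MAML finds stationary points that its first-order version can miss [4]. For linear representations without a rank constraint, the validation set is provably useful [5], although discarding it gains a constant factor in a linear centroid model [6]. In two-layer linear networks, exact and first-order methods both recover the shared subspace under suitable conditions [7,8]. For nonlinear networks, subspace recovery has been proved for multi-task training of ReLU networks [9].

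Wang, Yip and Li [10] asked whether the linear results survive with nonlinear networks and finite-sample gradients. They introduced a meta-teacher that generates a stream of tasks, and derived order-parameter equations for first-order ANIL (FO-ANIL) using a large-sample approximation. Solving these numerically for the error-function activation, they observed that the hidden units specialize.

In this work we give a rigorous answer for activations without a linear component, with orthonormal teachers and normalized student weights. The answer depends on the outer update, and the unbiased update is the slowest. Let $s\ge2$ be the information exponent of the activation. Under the assumptions of Sec. III, with a sufficiently large fixed number of examples per task and small outer rates, a macroscopic overlap with the teacher takes

- at least $e^{N^c}$ tasks for MAML;
- $N^{2s-1+o(1)}$ tasks for FO-ANIL at its best constant outer rate;
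- order $N\log N$ tasks for the first-order update without a validation set.

The cause is a term in which one training label appears twice. A unit aligned with the teacher has a noisier inner gradient, and MAML moves away from the teacher to reduce this noise. FO-ANIL discards the term. Without a validation set, the term returns with the opposite sign.

Several ingredients have precedents in single-task learning. The information exponent and its role in online gradient descent are due to Ben Arous, Gheissari and Jagannath [11]. Reusing data is known to transform the labels and lower the exponent [12,13]. Closest to our fast regime, Tsiolis, Mousavi-Hosseini and Erdogdu [14] showed that updating the two layers in turn on one example squares the label of a single-index model. Our specialization proof uses the picture of sequential recovery developed in Refs. [15,16], and Ref. [17] also lets quadratic terms find a subspace before higher-order terms select directions. The order parameters are those of Saad and Solla [18]. The new results are the trap for the exact meta-gradient, its sharp threshold, the separation of the three updates, and complete recovery from tasks with random output weights at exact width.

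Section II describes the algorithms, and Sec. III derives their macroscopic dynamics. The theorems are stated in Sec. IV, and Sec. V concludes. The appendices contain the proofs.

## II. The Problem and Algorithms of Meta-learning

Independent tasks $t=1,2,\dots$ arrive in a stream. Each comes with a training set $D_{\rm tr}$ of $P$ examples and an independent validation set $D_{\rm val}$ of $V$ examples. A model has a representation $\mathbf J$ and output weights $\boldsymbol w$. Its loss $\mathcal L(\mathbf J,\boldsymbol w\mid D)$ is half the mean square error on $D$.

As in Ref. [10], the inner loop takes one step from $\boldsymbol w=0$:

$$\boldsymbol w(\mathbf J)=-\eta_w\nabla_{\boldsymbol w}\mathcal L(\mathbf J,0\mid D_{\rm tr}).\tag{1}$$

The outer loop moves $\mathbf J$ along one of three negative gradients.

- **MAML** differentiates $\mathcal L(\mathbf J,\boldsymbol w(\mathbf J)\mid D_{\rm val})$, including the dependence through $\boldsymbol w(\mathbf J)$.
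- **FO-ANIL** differentiates the same loss with $\boldsymbol w$ frozen at the value (1).
- **The no-split update** is FO-ANIL with $D_{\rm tr}$ in place of $D_{\rm val}$.

For a two-layer network, $\nabla_{\mathbf J}\mathcal L$ vanishes identically at $\boldsymbol w=0$. Adapting both layers in the inner step therefore changes nothing. In this setting MAML coincides with exact ANIL, and first-order MAML coincides with FO-ANIL.

## III. Teacher-student Analysis

### A. The meta-teacher and its tasks

The meta-teacher consists of orthonormal vectors $\boldsymbol B_1,\dots,\boldsymbol B_M\in\mathbb R^N$. A task draws $\boldsymbol u\sim\mathcal N(0,I_M)$ and labels independent inputs $\boldsymbol\xi\sim\mathcal N(0,I_N)$ by

$$\sigma=\frac1{\sqrt M}\sum_{m=1}^M u_m\,g(y_m),\qquad y_m=\boldsymbol B_m\cdot\boldsymbol\xi .\tag{2}$$

The following assumption holds throughout, with $x\sim\mathcal N(0,1)$.

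**Assumption.** The activation $g$ is smooth and either even or odd. It and each of its derivatives grow at most polynomially, and $\mathbb E g(x)^2=1$. Moreover,

$$g=\sum_{j\ge s}\hat g_j\frac{\mathrm{He}_j}{\sqrt{j!}}\quad\text{with } s\ge2,\ \hat g_s\ne0,\qquad d:=\frac{\mathbb E[g(x)^2(x^2-1)]}{\sqrt2}\ne0 .\tag{3}$$

The integer $s$ is the information exponent. Every normalized Hermite polynomial of degree $s\ge2$ qualifies, with $d=\sqrt2\,s$. The error function has $s=1$ and is not covered.

For standard Gaussians $x,y$ with correlation $\rho$, put

$$f(\rho)=\mathbb E\,g(x)g(y)=\sum_j\hat g_j^2\rho^j,\qquad v(\rho)=\mathbb E\,g(x)^2g(y)^2=1+d^2\rho^2+O(\rho^4).\tag{4}$$

The function $h=ff'$ is an odd power series with nonnegative coefficients. Its first term is $b\rho^{2s-1}$, where $b=s\hat g_s^4$.

### B. The meta-learner and its students

The meta-learner has $K$ unit vectors $\boldsymbol J_k$, initially independent and uniform on the sphere. The widths $K$ and $M$ stay fixed as $N\to\infty$. Write $x_k=\boldsymbol J_k\cdot\boldsymbol\xi$, and let $[\,\cdot\,]_{\rm tr}$ and $[\,\cdot\,]_{\rm val}$ denote empirical averages. After the step (1), the student $K^{-1/2}\sum_k w_kg(x_k)$ predicts

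$$\tilde\sigma=\kappa\sum_k a_k\,g(x_k),\qquad a_k=[\sigma g(x_k)]_{\rm tr},\qquad \kappa=\eta_w/K .\tag{5}$$

### C. Meta-training and meta-testing

Unlike Ref. [10], we keep the hidden weights on the sphere, because the information exponent depends on their norm. Let $\Pi_k=I-\boldsymbol J_k\boldsymbol J_k^\top$. An outer step of size $\eta_J/N$ is

$$\boldsymbol J_k\leftarrow\frac{\boldsymbol J_k+\delta\boldsymbol G_k}{|\boldsymbol J_k+\delta\boldsymbol G_k|},\qquad\delta=\frac{\kappa\eta_J}{N},\tag{6}$$

where

$$\text{MAML:}\quad\boldsymbol G_k=a_k[(\sigma-\tilde\sigma)g'(x_k)\Pi_k\boldsymbol\xi]_{\rm val}+[(\sigma-\tilde\sigma)g(x_k)]_{\rm val}\,[\sigma g'(x_k)\Pi_k\boldsymbol\xi]_{\rm tr},\tag{7}$$

$$\text{FO-ANIL:}\quad\boldsymbol G_k=a_k[(\sigma-\tilde\sigma)g'(x_k)\Pi_k\boldsymbol\xi]_{\rm val},\tag{8}$$

$$\text{no split:}\quad\boldsymbol G_k=a_k[(\sigma-\tilde\sigma)g'(x_k)\Pi_k\boldsymbol\xi]_{\rm tr}.\tag{9}$$

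All three are judged by the same error $\epsilon_g^{\rm meta}=\frac12\mathbb E(\sigma-\tilde\sigma)^2$, averaged over a new task, its $P$ training examples and a fresh input. The zero predictor has error $1/2$.

### D. Macroscopic order parameters

Let $R_{km}=\boldsymbol J_k\cdot\boldsymbol B_m$ and $Q_{kl}=\boldsymbol J_k\cdot\boldsymbol J_l$. We write $z=(R,Q)$, where $Q$ lists only the entries with $k<l$. Norms are Euclidean. At initialization, $\sqrt N z^0$ converges in law to a standard Gaussian vector. The *escape time* at level $\rho$ is

$$\tau_\rho=\min\{t:|R^t|\ge\rho\}.$$

Put $D_{ki}=\sum_m f(R_{km})f(R_{im})$ and $W(R_{km},R_{im},Q_{ki})=\mathbb E\,g(y_m)^2g(x_k)g(x_i)$. Separating equal and distinct training examples gives, for every $P$,

$$A_{ki}:=\mathbb E\,a_ka_i=\frac{1-P^{-1}}{M}D_{ki}+\frac1{PM}\sum_mW(R_{km},R_{im},Q_{ki}),\tag{10}$$

$$\epsilon_g^{\rm meta}=\frac12-\frac\kappa M\sum_{k,m}f(R_{km})^2+\frac{\kappa^2}2\sum_{k,i}A_{ki}f(Q_{ki}).\tag{11}$$

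The last term of (11) equals $\frac12\mathbb E\tilde\sigma^2$, so $\epsilon_g^{\rm meta}\ge\frac12-C\kappa|R|^{2s}$.

### E. Dynamics of order parameters

Let $\Delta$ denote the change caused by one task, with expectations conditional on the past. Define the drift $F=(F_R,F_Q)$ by

$$F_{R_{km}}=\mathbb E\,\boldsymbol G_k\cdot\boldsymbol B_m,\qquad F_{Q_{kl}}=\mathbb E(\boldsymbol G_k\cdot\boldsymbol J_l+\boldsymbol G_l\cdot\boldsymbol J_k).$$

Each update has the form $\boldsymbol G_k=\Pi_k\sum_\mu c_k^\mu\boldsymbol\xi^\mu$, summed over the examples of the task. Put $\Gamma_{kl}=\sum_\mu\mathbb E\,c_k^\mu c_l^\mu$.

**Lemma 1.** *Fix $P,V,\eta_w$, and let $\eta:=N\delta\le1$. For each algorithm,*

$$\mathbb E\,\Delta z=\delta\,[F(z)+\eta H(z)]+O(\delta^2),\tag{12}$$

$$H_{R_{km}}=-\tfrac12\Gamma_{kk}R_{km},\qquad H_{Q_{kl}}=\Gamma_{kl}-\tfrac12(\Gamma_{kk}+\Gamma_{ll})Q_{kl}.\tag{13}$$

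*The fields $F$ and $H$ are smooth, independent of $N$, and vanish at $0$. Their Jacobians at $0$ act by one scalar on $R$ and by another on $Q$.*

**Lemma 2.** *Let $\chi=\kappa/P$, and let powers of $R$ and $Q$ act entrywise.*

*(i) For MAML, uniformly in $P$, $V$ and bounded $\kappa$,*

$$F_R=-\frac{\chi d^2}{M}R+\frac{b(2-\kappa+\chi)}{M}R^{2s-1}+O\big(|z|^2|R|(\chi+|R|^{2s-2})\big),\tag{14}$$

$$F_Q=-4\chi b\,Q^{2s-1}+O\big(\chi|Q|^{2s}+\chi|R|^2+|R|^{2s}\big).\tag{15}$$

*(ii) For FO-ANIL,*

$$F_R=\frac bMR^{2s-1}+O(|z|^{2s-1}|R|),\qquad F_Q=-2\chi b\,Q^{2s-1}+O(|z|^{2s}).\tag{16}$$

*(iii) For the no-split update, $F=F^{(0)}+P^{-1}F^{(1)}+P^{-2}F^{(2)}$, where the $F^{(j)}$ are smooth and independent of $P$, and $F^{(0)}=O(|z|^{2s-1})$. The Jacobian of $F$ at $0$ equals $-2\kappa d^2/P^2$ on $Q$. On $R$ it equals*

$$\lambda=\frac1{PM}\Big[d^2-\frac\kappa P\Big((K-1)d^2+\frac{d\tilde d}2\Big)\Big],\qquad\tilde d=\frac{\mathbb E[g(x)^4(x^2-1)]}{\sqrt2}.\tag{17}$$

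The linear coefficient of $R$ is thus negative for MAML, zero for FO-ANIL, and positive without the split when $P$ is large. At $P=\infty$ it vanishes in all three cases, so a large-sample approximation hides the distinction.

## IV. Results

All statements hold for sufficiently large $N$. Constants do not depend on $N$.

### A. The exact meta-gradient and the number of examples

**Theorem 1 (MAML).** *Fix $K$, $M$, $\bar\kappa>0$ and $\varepsilon\in(0,1/2)$. Allow $P$, $V$ and $\eta_w$ to depend on $N$, with $0<\kappa\le\bar\kappa$.*

*(a) There are $\eta_0,c>0$ with the following property. Suppose that*

$$P/\eta_w\le N^{s-1-\varepsilon},\qquad 0\le\eta_J\le\eta_0\min(P,V),$$

*where $\eta_J$ may change from task to task as a function of the past. Then, with probability at least $1-e^{-N^c}$,*

$$|R^t|\le N^{-1/2+\varepsilon}\quad\text{and}\quad\epsilon_g^{\rm meta}\ge\tfrac12-o(1)\qquad\text{for all }t\le e^{N^c}.$$

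*(b) Suppose that $\bar\kappa<2$ and $P/\eta_w\ge N^{s-1+\varepsilon}$, and take $\eta_J=N^{-s}/\kappa$. For each $\vartheta>0$ there are $\rho,C>0$ such that $\tau_\rho\le CN^{2s}$ with probability at least $1-\vartheta$.*

The threshold is where the two leading terms of (14) balance at the initial overlap $N^{-1/2}$. It depends neither on the size of the validation set nor, in its exponent, on the width. Up to logarithms, $N^{s-1}$ is also the number of examples with which online gradient descent learns one unit from a single task [11]. At a fixed inner rate, MAML therefore escapes in polynomial time only when each task is about as large as single-task learning requires.

### B. The first-order approximation

**Theorem 2 (FO-ANIL).** *Fix $K,M,P,V$ and $\eta_w>0$.*

*(a) There is $\eta_0>0$ such that the following holds for every $\varepsilon>0$, with some $c>0$. Let $\eta_J\in(0,\eta_0]$ be constant in time, possibly depending on $N$. With probability at least $1-e^{-N^c}$, we have $|R^t|\le N^{-1/2+\varepsilon}$ for all $t\le N^{2s-1-\varepsilon}$.*

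*(b) For each $\vartheta>0$ there are $\eta_1,\rho,C>0$ such that the choice $\eta_J=\eta_1N^{1-s}$ gives $\tau_\rho\le CN^{2s-1}$ with probability at least $1-\vartheta$.*

Dropping the second derivatives removes the trap, even for $P=V=1$. The exponent is that of a single task with information exponent $2s$, because the random output weights make the signal quadratic in $f$.

### C. Meta-representation learning without a validation set

**Theorem 3 (no split).** *Fix $K$, $M$, $\eta_w>0$ and $\vartheta>0$. With $\lambda$ as in (17), put*

$$t_*=\frac{N\log N}{2\lambda\kappa\eta_J}.$$

*(a) Fix $P$ with $\lambda>0$, and fix $\varepsilon>0$. There are $\rho,\eta_0>0$ such that, for each fixed $\eta_J\in(0,\eta_0]$, we have $|\tau_\rho/t_*-1|\le\varepsilon$ with probability at least $1-\vartheta$.*

*(b) Let $K=M$ and $\eta_w\ge M$. There is $P_0$ such that, for each fixed $P\ge P_0$ and $\varepsilon>0$, there are $\eta_0,c>0$ with the following property. For each fixed $\eta_J\in(0,\eta_0]$, with probability at least $1-\vartheta$, some permutation $\pi$ satisfies*

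$$\min_k|\boldsymbol J_k^t\cdot\boldsymbol B_{\pi(k)}|\ge1-\varepsilon\quad\text{and}\quad|\epsilon_g^{\rm meta}-\epsilon_*|\le\varepsilon$$

*for all $(1+\varepsilon)t_*\le t\le e^{N^c}$. Here*

$$\epsilon_*=\frac{(1-\kappa)^2}2+\frac{\kappa^2\,(M-2+\mathbb E g^4)}{2P}\tag{18}$$

*is the value of (11) at the meta-teacher's own representation.*

### D. Comparison of the algorithms

Take $K=M$, $\eta_w=M$, a large fixed $P$, any fixed $V$, and a small fixed $\eta_J$. The no-split update recovers every hidden unit after order $N\log N$ tasks and reaches error $O(M/P)$. With the same hyperparameters, FO-ANIL keeps error at least $\frac12-o(1)$ for $N^{2s-1-\varepsilon}$ tasks, and MAML does so for $e^{N^c}$ tasks.

The failure of MAML is therefore one of optimization. Its objective has good solutions, and an update that never estimates this objective finds them. This does not conflict with Ref. [5], where training without a split fails through representations of unrestricted rank.

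## V. Conclusion

Guarantees for linear meta-learning do not extend uniformly to nonlinear networks with finite samples. For the teachers considered here, the sign of one term of order $1/P$ separates nearly linear, polynomial and stretched-exponential task complexity. The ratio $P/\eta_w$ decides whether exact MAML leaves its initial state in polynomially many tasks.

The proofs use normalized weights, orthonormal teachers, fixed widths, one inner step and the stated bounds on the outer rate. Several inner steps, free weight norms, and widths that grow with $N$ remain to be treated.

## Appendix A: Disorder Averages

Positive constants $c,C$ may change from line to line. We write $X\preceq\beta$ if $\|X\|_{L^p}\le(Cp)^C\beta$ for all $p\ge2$, conditionally on the past. Three standard inequalities apply.

- By Hölder's inequality, such bounds multiply.
- By Markov's inequality, they give $\mathbb P(|X|>L\beta)\le e^{-L^c}$ for large $L$.
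- By the Marcinkiewicz–Zygmund inequality, an average of $n$ conditionally independent, conditionally centered variables $\preceq1$ is $\preceq n^{-1/2}$.

We also use Price's theorem. If a smooth function and its derivatives have polynomial growth, its centered Gaussian expectation is smooth in the covariance, up to the boundary of the positive semidefinite cone. The derivative in an off-diagonal entry $(i,j)$ is the expectation of $\partial_i\partial_j$ of the function. The possible values of $z$ form a compact convex set, so Taylor remainders are uniform.

Finally, for a unit vector $\boldsymbol B$ and $y=\boldsymbol B\cdot\boldsymbol\xi$, Gaussian integration by parts gives

$$\mathbb E[\phi_1(y)\phi_2(x_k)\Pi_k\boldsymbol\xi]=\mathbb E[\phi_1'(y)\phi_2(x_k)]\,\Pi_k\boldsymbol B.\tag{A1}$$

### 1. One step, and proof of Lemma 1

Suppose that $\delta\,\boldsymbol e\cdot\boldsymbol G_k\preceq\beta$ for every unit vector $\boldsymbol e$, with $\beta=O(1/N)$. For bounded $\kappa$, the moment bound always holds with $\beta=\delta$, uniformly in $P$ and $V$. Summing over coordinates gives $\delta^2|\boldsymbol G_k|^2\preceq N\beta^2$.

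Let $n_k=(1+\delta^2|\boldsymbol G_k|^2)^{-1/2}$. The updated overlaps are

$$n_k(R_{km}+\delta\boldsymbol G_k\cdot\boldsymbol B_m),\qquad n_kn_l\big(Q_{kl}+\delta\boldsymbol G_k\cdot\boldsymbol J_l+\delta\boldsymbol G_l\cdot\boldsymbol J_k+\delta^2\boldsymbol G_k\cdot\boldsymbol G_l\big).$$

Since $0\le1-n_k\le\delta^2|\boldsymbol G_k|^2/2$, we obtain

$$\Delta z\preceq\beta,\qquad\mathbb E\Delta R=\delta F_R+O\big(N\beta^2(|R|+\beta)\big),\qquad\mathbb E\Delta Q=\delta F_Q+O(N\beta^2).\tag{A2}$$

Now fix $P$ and $V$. The input components orthogonal to all weights are independent of the $c_k^\mu$. Hence $\mathbb E\,\boldsymbol G_k\cdot\boldsymbol G_l=N\Gamma_{kl}+O(1)$. Substituting $n_k=1-\delta^2|\boldsymbol G_k|^2/2+O(\delta^4|\boldsymbol G_k|^4)$ gives (12), with remainder $O(\delta^2+\delta^3N+\delta^4N^2)=O(\delta^2)$. Both $F$ and $H$ are averages of functions of $\boldsymbol u$ and the local fields, so they are smooth and independent of $N$.

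Because $g$ is even or odd, the flip $\boldsymbol B_m\to-\boldsymbol B_m$ preserves the law of the tasks. The flip $\boldsymbol J_k\to-\boldsymbol J_k$ reverses $\boldsymbol G_k$ and fixes the other updates. Thus $F$ and $H$ are equivariant under all flips. The coordinates of $z$ transform by distinct nontrivial characters of this group. Both fields therefore vanish at $0$ and have diagonal Jacobians there. Permutation symmetry makes the diagonal constant on $R$ and on $Q$. ∎

### 2. Proof of Lemma 2(i) and (ii)

We have $W(0,0,q)=f(q)$ and $W(-a,-a',q)=W(a,a',q)$. Hence $\nabla_RW=O(|R|)$, while $W-f(q)$ and its $q$-derivative are $O(|R|^2)$.

By Price's theorem, the Taylor coefficient of $a^ia'^jq^l$ in $W$ contains the factor $\mathbb Eg^{(i+l)}\,\mathbb Eg^{(j+l)}$. It vanishes unless $i+l\ge s$ and $j+l\ge s$. So we also have $W-f(q)=O(|z|^{s+1})$.

For MAML, $\mathbb E\boldsymbol G_k$ is minus the spherical gradient of $\mathcal E=\epsilon_g^{\rm meta}/\kappa$. The chain rule gives

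$$F_R=-\nabla_R\mathcal E+O(|R|^2|\nabla_R\mathcal E|+|R||\nabla_Q\mathcal E|),$$

$$F_Q=-2\nabla_Q\mathcal E+O(|R||\nabla_R\mathcal E|+|Q||\nabla_Q\mathcal E|).$$

Differentiate (11), using $W(a,a,1)=v(a)$ in the terms $k=i$:

$$\nabla_R\mathcal E=\frac{\chi d^2}{M}R-\frac{2-\kappa+\chi}{M}h(R)+O\big(|z|^2|R|(\chi+|R|^{2s-2})\big),$$

$$\nabla_Q\mathcal E=2\chi h(Q)+O(\chi|R|^2+|R|^{2s}).$$

This proves (14) and (15).

For FO-ANIL, the two data sets are independent given $\boldsymbol u$. Then (A1) gives

$$\mathbb E\boldsymbol G_k=\Pi_k\Big[\frac1M\sum_mh(R_{km})\boldsymbol B_m-\kappa\sum_{i\ne k}A_{ki}f'(Q_{ki})\boldsymbol J_i\Big].\tag{A3}$$

By (10), $A_{ki}f'(Q_{ki})=bQ_{ki}^{2s-1}/P+O(|z|^{2s})$. This proves (16). ∎

### 3. Proof of Lemma 2(iii)

Writing $\boldsymbol\Xi=g'(x_k)\Pi_k\boldsymbol\xi$, the no-split update is

$$\boldsymbol G_k=\frac1{P^2}\sum_{\mu,\nu}\sigma^\mu g(x_k^\mu)\sigma^\nu\boldsymbol\Xi^\nu-\frac\kappa{P^3}\sum_i\sum_{\mu,\mu',\nu}\sigma^\mu g(x_k^\mu)\,\sigma^{\mu'}g(x_i^{\mu'})\,g(x_i^\nu)\boldsymbol\Xi^\nu.\tag{A4}$$

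Grouping terms by which example indices coincide shows that the mean is a polynomial of degree two in $1/P$. Its constant term is (A3) with $A_{ki}=D_{ki}/M$, which is $O(|z|^{2s-1})$.

We compute the linear term at slightly more general points, for use in Appendix D. Suppose that row $k$ of $R$, column $m$ of $R$, and all $Q_{ki}$ with $i\ne k$ vanish at $z^*$. The flips of $\boldsymbol J_k$ and $\boldsymbol B_m$ both fix $z^*$, and $R_{km}$ is the only coordinate that is odd under both. So $F_{R_{km}}(z^*)=0$, and only its derivative in $R_{km}$ can be nonzero there.

Vary $R_{km}=\rho$ alone. Then $\boldsymbol B_m\cdot\boldsymbol\Xi=g'(x_k)(y_m-\rho x_k)$. The centered factor $y_m-\rho x_k$ is independent of all student fields and of all $y_n$ with $n\ne m$. Three kinds of terms in (A4) drop out.

- If $\mu$ differs from the other indices, averaging over that example gives a factor $f(\rho)=O(\rho^2)$.
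- If $\mu=\mu'\ne\nu$ in the second sum, averaging over example $\nu$ gives zero.
- If $\mu=\nu\ne\mu'$, example $\mu'$ gives $M^{-1/2}\sum_nu_nf(R_{in})$. For $i=k$ this is $O(\rho^2)$. For $i\ne k$ it does not involve $u_m$, so averaging over $\boldsymbol u$ removes $g(y_m^\mu)$ and the term vanishes.

Only terms with all indices equal remain. In the first sum, (A1) gives $(1-\rho^2)v'(\rho)/(2PM)$. In the second sum they carry the factor $\kappa/P^2$. Therefore

$$\frac{\partial F_{R_{km}}}{\partial R_{km}}(z^*)=\frac{d^2}{PM}+O(P^{-2}).\tag{A5}$$

At $z^*=0$, the second contribution is $-\kappa P^{-2}\sum_i\mathbb E[\sigma^2g(x_i)^2g(x_k)g'(x_k)(y_m-\rho x_k)]$. To first order, each summand with $i\ne k$ equals $d^2\rho/M$. The summand $i=k$ equals $(4M)^{-1}\partial_\rho\mathbb E[g(y_m)^2g(x_k)^4]=d\tilde d\rho/(2M)$ to first order. This proves (17).

Finally, vary only $Q_{kl}=q$ from $z=0$. The labels are then uncorrelated with each other and independent of the student fields. The first sum in (A4) has mean zero, and only $i=l$ contributes to the second. Thus

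$$\mathbb E\,\boldsymbol G_k\cdot\boldsymbol J_l=-\kappa(1-q^2)\Big[\frac{P-1}{P^2}h(q)+\frac{v'(q)}{2P^2}\Big],$$

which gives the eigenvalue $-2\kappa d^2/P^2$. ∎

## Appendix B: Confinement and Escape

The first lemma is a drift argument in the style of Hajek [19].

**Lemma 3.** *Fix $\zeta>0$. Let $Z^t$ be an adapted vector process with $|Z^0|\le r$. Let $\tau$ be a stopping time no later than the first time $|Z|\ge2r$. Suppose that for $t<\tau$ we have $\Delta Z\preceq\beta_t$, where $\beta_t\le rN^{-\zeta}$ depends only on the past, and that*

$$Z\cdot\mathbb E\Delta Z\le-N^\zeta\beta_t^2+\gamma r^2\qquad\text{whenever }|Z|\ge r,$$

*with $\gamma\ge0$. If $\gamma T\le1/2$, then $\mathbb P(\tau\le T,\ |Z^\tau|\ge2r)\le Te^{-N^c}$.*

*Proof.* Put $X=|Z|^2/r^2$ and $\Lambda=N^{\zeta/2}$. Before $\tau$ we have $\Delta X\preceq\beta_t/r$. When $X\ge1$ we also have $\mathbb E\Delta X\le-N^\zeta\beta_t^2/r^2+2\gamma$.

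Let $U=\min(\Delta X,1/\Lambda)$. At each step, $U\ne\Delta X$ has probability at most $e^{-N^c}$. This truncation increases neither the mean nor the second moment. Since $e^x\le1+x+x^2$ for $x\le1$, on $\{X\ge1\}$ we get

$$\mathbb Ee^{\Lambda U}\le1+2\Lambda\gamma-(\Lambda N^\zeta-C\Lambda^2)\beta_t^2/r^2\le e^{2\Lambda\gamma}.$$

For each starting time, $\exp[\Lambda\sum(U-2\gamma)]$ is therefore a supermartingale when stopped at $\tau$ or upon $X<1$.

Suppose that $X$ reaches $4$ by time $T$ and no increment is truncated. Its last excursion in $\{X\ge1\}$ starts at a value at most $2$. The corresponding supermartingale then reaches $e^\Lambda$, which has probability at most $e^{-\Lambda}$. A union bound over starting times finishes the proof. ∎

**Lemma 4.** *Let $\delta\le\iota N^{-s}$ be positive and constant in time, and let $\Delta z\preceq\delta$. Put $E=|z|^{2s+1}+\iota N^{1-s}(|z|^2+N^{-1})$, and suppose that*

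$$R\cdot\mathbb E\Delta R\ge\delta(c|R|^{2s}-CE),\qquad Q\cdot\mathbb E\Delta Q\le C\delta E.$$

*For each $\vartheta\in(0,1)$ there are $\rho,\iota_0,C'>0$ such that $\iota\le\iota_0$ implies $\mathbb P(\tau_\rho\le C'N^{s-1}/\delta)\ge1-\vartheta$.*

*Proof.* Choose $\gamma\in(0,1)$ so small that $Y=|R|^2-\gamma|Q|^2$ satisfies $Y^0\ge\gamma/N$ with probability at least $1-\vartheta/3$. Condition on this event. Put $y=\vartheta\gamma/(3N)$, and let $T$ be the first time that $Y<y$ or $|R|\ge\rho$.

Before $T$ we have $|z|^2+N^{-1}\le C|R|^2$, so $E+\delta\le C(\rho+\iota)|R|^{2s}$. For small $\rho$ and $\iota$, it follows that

$$\mathbb E\Delta Y\ge c\delta|R|^{2s},\qquad\Delta Y\preceq\delta|R|.$$

Let $\phi(Y)=Y^{1-s}$ for $Y\ge y/2$, continued to the left by its second-order Taylor polynomial. This function is positive and decreasing, and $0\le\phi''\le CN^{s+1}$. Since $\delta|R|/Y=O(N^{1-s})$, the event $|\Delta Y|>Y/2$ has probability at most $e^{-N^c}$. Taylor's formula gives

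$$\mathbb E\Delta\phi\le-c\delta\frac{|R|^{2s}}{Y^s}+C\frac{\delta^2|R|^2}{Y^{s+1}}+o(\delta^2)\le-c'\delta.$$

The last step uses $\delta|R|^2/Y\le C\iota|R|^{2s}$ and $Y\le|R|^2$.

By optional stopping, $\mathbb ET\le(N/\gamma)^{s-1}/(c'\delta)$ and $\mathbb P(Y^T<y)\le\phi(\gamma/N)/\phi(y)\le\vartheta/3$. Markov's inequality for $T$ completes the proof. ∎

## Appendix C: Proofs of Theorems 1 and 2

In both lower bounds, assume without loss of generality that $\varepsilon<1/2$. Put $\zeta=\varepsilon/(4s)$ and $r=N^{-1/2+\zeta}$. By concentration on the sphere, $|z^0|\le r$ except with probability $e^{-N^c}$. For a radius $q\ge r$ chosen below, let $\tau$ be the first time that $|R|\ge2r$ or $|Q|\ge2q$. We apply Lemma 3 to both $R$ and $Q$ with this stopping time.

### 1. Theorem 1(a)

The hypothesis on $P/\eta_w$ gives $r^{2s-2}=o(\chi)$. In particular, $r^{s-1}=O(P^{-1/2})$.

We first bound the noise before $\tau$. Let $\boldsymbol e$ be a unit vector. Given $\boldsymbol u$, the means of $\sigma g(x_k)$ and $\sigma g'(x_k)\,\boldsymbol e\cdot\Pi_k\boldsymbol\xi$ are $O(|\boldsymbol u|r^{s-1})$, by (A1). Their training averages are therefore $\preceq P^{-1/2}$, and so is $\tilde\sigma$. With $n=\min(P,V)$, the two validation averages in (7), taken along $\boldsymbol e$ where appropriate, are $\preceq n^{-1/2}$.

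Hence (A2) holds with $\beta=\delta/\sqrt{Pn}$, and

$$\beta\le\bar\kappa\eta_0/N,\qquad N\beta^2=\delta\chi\eta_J/n\le\eta_0\delta\chi.$$

Take $q$ to be a small constant. By (14) and (15), before $\tau$ we have $R\cdot F_R\le-c\chi|R|^2$. If $|Q|\ge q$, we also have $Q\cdot F_Q\le-c\chi q^{2s}$. Now choose $\eta_0$ small. By (A2),

$$R\cdot\mathbb E\Delta R\le-(c-C\eta_0)\delta\chi|R|^2\le-Nr^2\beta^2\qquad\text{if }|R|\ge r,$$

$$Q\cdot\mathbb E\Delta Q\le-(cq^{2s}-C\eta_0q)\delta\chi\le-N\beta^2\qquad\text{if }|Q|\ge q.$$

Since $Nr^2=N^{2\zeta}$, Lemma 3 applies to both processes with $\gamma=0$. Taking $T=e^{N^{c'}}$ with a small $c'$ proves the bound on $R$. The bound on the error follows from (11). ∎

### 2. Theorem 2(a)

Use Lemma 1, with $\beta=\delta$ and $\eta=N\delta$. At $z=0$ the teacher fields of a validation example are independent of $\tilde\sigma$, $a_k$ and the student fields. Therefore

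$$\Gamma_{kk}(0)=V^{-1}\mathbb E[a_k^2(\sigma-\tilde\sigma)^2g'(x_k)^2]\ge(VM)^{-1}\mathbb E[a_k^2|\boldsymbol u|^2]\,\mathbb Eg'^2>0.$$

Thus $R\cdot H_R\le-c|R|^2$ near $0$.

Put $q=\max(r,L\eta^{1/(2s-2)})$. Choose $L$ large, and then $\eta_0$ small, so that $q$ is as small as needed. Before $\tau$, if $|Q|\ge q$, then (16) and $H=O(|z|)$ give

$$Q\cdot\mathbb E\Delta Q\le\delta(-cq^{2s}+Cq^{2s+1}+C\eta q^2)\le-\delta\eta q^2\le-N^{2\zeta}\delta^2.$$

If $|R|\ge r$, then

$$R\cdot\mathbb E\Delta R\le C\delta r^{2s}+C\delta q^{2s-1}r^2-c\delta\eta r^2+C\delta^2r\le C'\delta r^{2s}-\frac c2\delta^2Nr^2.$$

Here we used $q^{2s-1}\le r^{2s-1}+L^{2s-2}\eta q$ and $Nr\to\infty$.

For every $\delta$, we have $C'\delta r^{2s}-\frac c4\delta^2Nr^2\le C''r^{4s-2}/N$. So Lemma 3 applies to $R$ with $\gamma=C''r^{4s-4}/N$, and to $Q$ with $\gamma=0$. For $T=N^{2s-1-\varepsilon}$, the first choice gives $\gamma T=C''N^{-\varepsilon/s}\to0$. ∎

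### 3. Theorems 1(b) and 2(b)

For FO-ANIL, $\delta=\kappa\eta_1N^{-s}$. Equations (12) and (16), together with $H=O(|z|)$, verify the hypotheses of Lemma 4 with $\iota=\kappa\eta_1$.

For MAML, $\delta=N^{-s-1}$ and $\chi\le N^{1-s-\varepsilon}$. The coefficient $2-\kappa+\chi$ in (14) is at least $2-\bar\kappa>0$. Use (A2) with $\beta=\delta$. Its errors contribute at most

$$CN\delta^2|z|\le C\delta N^{1/2-s}(|z|^2+N^{-1})$$

to the two inner products in Lemma 4. By (14) and (15), that lemma applies with $\iota=N^{-\varepsilon}$. ∎

## Appendix D: Specialization in the Averaged Dynamics

This appendix concerns the no-split update with $K=M$ and $\kappa\ge1$. Call $z$ *generic* if the $M^2$ numbers $|R_{km}|$ are nonzero and distinct. Put

$$\ell=P^{-1/(2s-2)},\qquad\Psi_\pi=\sum_k\big(1-R_{k\pi(k)}^2\big).$$

**Lemma 5.** *Let $\mathcal K$ be a compact set of generic points. For all large $P$, the flow $\dot z=F(z)$ has the following properties, with $c$ and $C$ independent of $P$.*

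1. *Every solution starting in $\ell\mathcal K$ reaches $\Psi_\pi\le\ell^2$, for some $\pi$, within time $CP$.*
2. *Wherever $\Psi_\pi\le c$, we have $\dot\Psi_\pi\le-c\Psi_\pi$.*

*Proof.* Realize the overlaps by vectors in $\mathbb R^{2M}$, and rescale time by the factor $M$. By (A4), in the new time $\alpha$,

$$\dot{\boldsymbol J}_k=\Pi_k\Big[\sum_mh(R_{km})\boldsymbol B_m-\kappa\sum_{i\ne k}D_{ki}f'(Q_{ki})\boldsymbol J_i\Big]+\frac{\boldsymbol X_k}P.\tag{D1}$$

The fields $\boldsymbol X_k$ are smooth, with derivatives bounded uniformly in $P$.

**Step 1: coordinates and symmetries.** Complete the $\boldsymbol B_k$ to an orthonormal basis by vectors $\boldsymbol e_k$, and let $E_k=\mathrm{span}(\boldsymbol B_k,\boldsymbol e_k)$. For $m\ne k$, let $\boldsymbol\omega_{km}$ be the projection of $\boldsymbol J_k$ on $E_m$. Put

$$\omega^2=\sum_{k\ne m}|\boldsymbol\omega_{km}|^2,\qquad\psi_k^2=1-R_{kk}^2.$$

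For $i\ne k$ we have $R_{ki},Q_{ki}=O(\omega)$ and $D_{ki}=O(\omega^s)$. We need four estimates on $\boldsymbol X_k$.

(X1) *The part of $\boldsymbol X_k$ orthogonal to $E_k$ is $O(\omega)$.* At $\omega=0$, negating a plane $E_m$ with $m\ne k$ only flips $\boldsymbol B_m$ and $\boldsymbol J_m$. These flips fix $\boldsymbol X_k$, so $\boldsymbol X_k\perp E_m$ there.

(X2) *$\boldsymbol B_k\cdot\boldsymbol X_k=O(|R_{kk}|+\omega)$.* This quantity is odd under the flip of $\boldsymbol B_k$, so it vanishes when column $k$ of $R$ does.

(X3) *$\boldsymbol X_k=O(\psi_k+\omega)$ if $R_{kk}\ge1/2$.* At $\omega=0$ and $\boldsymbol J_k=\boldsymbol B_k$, the vector $\boldsymbol X_k$ lies in $E_k$ and in the span of the weights. It is also orthogonal to $\boldsymbol J_k$, so it vanishes.

(X4) *If $R_{kk},R_{mm},\omega=O(\ell)$, then $\boldsymbol B_m\cdot\boldsymbol X_k=d^2R_{km}+o(\ell)$ as $P\to\infty$.* The case $m=k$ is allowed. Expand around the point $z^*$ obtained by setting $Q$, $R_{kk}$, $R_{mm}$ and the off-diagonal entries of $R$ to zero, and use (A5).

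**Step 2: contraction.** If $R_{kk}\ge1/2$, then (D1) and (X3) give

$$\dot{\boldsymbol J}_k=h(R_{kk})(\boldsymbol B_k-R_{kk}\boldsymbol J_k)+O\big(\omega^{2s-1}+(\psi_k+\omega)/P\big).$$

Project orthogonally to $\boldsymbol B_k$. For large $P$, at almost every time,

$$\dot\psi_k\le-c\psi_k+C(\omega^{2s-1}+\omega/P).\tag{D2}$$

Since $\omega^2\le\sum_k\psi_k^2$, this proves property 2, after relabeling and flipping units.

**Step 3: ordering the units.** By compactness, it suffices to prove property 1 along a sequence with $P\to\infty$ and $z(0)/\ell\to(\bar R,\bar Q)\in\mathcal K$.

Select the largest entry of $\bar R$ in absolute value, delete its row and column, and repeat. After relabeling and flips,

$$\bar R_{11}>\dots>\bar R_{MM}>0,\qquad|\bar R_{km}|<\bar R_{jj}\quad\text{for }k\ne m,\ j=\min(k,m).\tag{D3}$$

Choose the $\boldsymbol e_k$ so that $\boldsymbol J_k(0)=\boldsymbol e_k+O(\ell)$. In the slow time $\theta=\alpha/P$, consider

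$$\frac{dr}{d\theta}=d^2r+br^{2s-1}.\tag{D4}$$

A nonzero solution blows up at a finite time, which decreases strictly with $|r(0)|$. Let $\Theta_k$ be this time for $r(0)=\bar R_{kk}$. Then $\Theta_1<\dots<\Theta_M$, and $\Theta_M$ is bounded over $\mathcal K$.

Fix a large constant $L$. We work until $\theta=\Theta_M+1$ or $\omega=L\ell$, whichever comes first, and will exclude the second alternative.

**Step 4: growth of the matched overlaps.** While $R_{kk}$ and $R_{mm}$ are $O(\ell)$, row $k$ and column $m$ of $R$ are $O(\ell)$. Then (D1) and (X4) give

$$\dot R_{km}=bR_{km}^{2s-1}+d^2R_{km}/P+o(\ell/P),$$

where we used $\ell^{2s-1}=\ell/P$. So $R_{km}/\ell$ solves (D4) up to $o(1)$. By Gronwall's inequality, $R_{kk}/\ell$ converges to the solution of (D4), locally uniformly on $[0,\Theta_k)$. Likewise, $R_{km}/\ell$ converges on $[0,\Theta_{\min(k,m)})$.

In particular, for every fixed $L'$, the overlap $R_{kk}$ reaches $L'\ell$ before $\Theta_k$. If $L'$ is large and $L'\ell\le R_{kk}\le1/2$, then (X2) gives

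$$\dot R_{kk}\ge\tfrac34bR_{kk}^{2s-1}-C\omega^{2s-1}-C(R_{kk}+\omega)/P\ge\tfrac12bR_{kk}^{2s-1}.$$

So $R_{kk}$ reaches $1/2$ within a further time $CP(L')^{2-2s}$. By (D2), after another $O(\log P)$ we have $\psi_k=O(\ell/P)$, and this bound persists.

Since $L'$ can be arbitrarily large, for each fixed $\iota\in(0,1)$ we obtain

$$R_{kk}=O(\ell)\ \text{ for }\theta\le\Theta_k-\iota,\qquad\boldsymbol J_k=\boldsymbol B_k+o(\ell)\ \text{ for }\theta\ge\Theta_k+\iota.\tag{D5}$$

**Step 5: control of the other overlaps.** Fix $k\ne m$ and let $j=\min(k,m)$. Project (D1) on $E_m$. Using (X1), and $\omega^{2s}\le\omega/P$ for large $P$, we get

$$\dot{\boldsymbol\omega}_{km}=-\Big(\sum_nR_{kn}h(R_{kn})\Big)\boldsymbol\omega_{km}+\boldsymbol U+O(\omega/P),$$

$$\boldsymbol U=h(R_{km})\boldsymbol B_m-\kappa D_{km}f'(Q_{km})\boldsymbol J_m.$$

The constant in the error does not depend on $L$. The first term cannot increase $|\boldsymbol\omega_{km}|$. We treat $\boldsymbol U$ in three periods.

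*Before $\Theta_j-\iota$.* Here $D_{km}=O(\ell^{2s})$ by (D5). By (D3), the solution of (D4) starting from $\bar R_{km}$ is bounded on the closed interval $[0,\Theta_j]$. Hence $|\boldsymbol U|\le C_0\ell/P$ for large $P$, with $C_0$ independent of $L$ and $\iota$.

*Within $\iota$ of $\Theta_j$.* The bound $|\boldsymbol U|\le C\omega^{2s-1}$ shows that the integral of $|\boldsymbol U|$ is at most $C\iota L^{2s-1}\ell$. Choose $\iota$, after $L$, to make this at most $\ell$.

*After $\Theta_j+\iota$.* If $j=k$, then $|\boldsymbol\omega_{km}|\le\psi_k=o(\ell)$. If $j=m$, then $\boldsymbol J_m=\boldsymbol B_m+o(\ell)$. This gives $Q_{km}=R_{km}+o(\ell)$ and $D_{km}=f(R_{km})+o(\ell^s)$, so

$$\boldsymbol U=(1-\kappa)h(R_{km})\boldsymbol B_m+o(\ell/P).$$

The inner product of the leading term with $\boldsymbol\omega_{km}$ is $(1-\kappa)R_{km}h(R_{km})$. This is nonpositive because $\kappa\ge1$.

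Combining the three periods and summing over pairs gives

$$\omega(\alpha)\le C_1\ell+\frac{C_1}P\int_0^\alpha\omega(\alpha')\,d\alpha',$$

with $C_1$ independent of $L$. By Gronwall's inequality, $\omega\le C_1e^{C_1(\Theta_M+1)}\ell$. Choosing $L$ larger than this constant excludes $\omega=L\ell$. At $\theta=\Theta_M+1$, (D5) now gives $\sum_k\psi_k^2=o(\ell^2)$, which proves property 1. ∎

## Appendix E: Proof of Theorem 3

### 1. The linear phase

Choose $L$ so that $\sqrt N|R^0|\ge1/L$ and $\sqrt N|z^0|\le L$ with probability at least $1-\vartheta/4$. Condition on such an initial state.

By Lemmas 1 and 2, the Jacobian of $F+\eta H$ at $0$ equals $\lambda_\eta=\lambda+O(\eta)$ on $R$ and is a negative scalar on $Q$, for small $\eta$. If $\eta$ is small enough depending on $P$, then $\lambda_\eta\ge\lambda/2$. The nonlinear remainder is then at most $C(|z|^{2s-1}+|z|^2/P)$, with $C$ independent of $P$.

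Put $a=1+\delta\lambda_\eta$ and $\hat z^t=a^{-t}z^t$. Equation (12) becomes

$$\hat z^{t+1}=S\hat z^t+a^{-t-1}\Big[\Delta z-\mathbb E\Delta z+\delta\,O\big(|z^t|^{2s-1}+|z^t|^2/P\big)+O(\delta^2)\Big].\tag{E1}$$

Here $S$ equals $1$ on $R$ and a number in $(0,1/a]$ on $Q$. For fixed $\rho_1>0$, let $t_1$ be the first $t$ with $a^t|R^0|\ge\rho_1$. Then

$$t_1=(1+o(1))\,\frac{\log N}{2\delta\lambda_\eta}=(1+O(\eta)+o(1))\,t_*.\tag{E2}$$

We bound the accumulated effect of the three perturbations in (E1) up to $t_1$.

- The martingale $\sum_ja^{-j-1}(\Delta z^j-\mathbb E\Delta z^j)$ has expected squared supremum at most $C\delta/\lambda=C\eta/(\lambda N)$, by Doob's inequality. Inserting the powers of $S$ costs at most a constant factor, by summation by parts.
- As long as $|\hat z^j|\le2|z^0|$, the nonlinear terms form geometric series. Their sum is at most $C_L|R^0|(\rho_1^{2s-2}+\rho_1/P)/\lambda$, with $C_L$ independent of $P$.
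- The terms $O(\delta^2)$ sum to $O(1/N)$.

Fix $\iota\in(0,1/2]$, and suppose that

$$C_L(\rho_1^{2s-2}+\rho_1/P)/\lambda\le\iota/3.\tag{E3}$$

For small $\eta$, the martingale contribution is at most $\iota|R^0|/3$, except with probability $\vartheta/4$. On this event, induction on $t$ gives

$$|\hat z^t-S^tz^0|\le\iota|R^0|\qquad\text{for all }t\le t_1.\tag{E4}$$

For part (a), take $\iota=1/2$ and any $\rho_1$ satisfying (E3). By (E4), $|R^t|$ lies between $\frac12a^t|R^0|$ and $\frac32a^t|R^0|$ up to time $t_1$. Hence $\tau_{\rho_1/2}=t_1-O(N)$, and (E2) proves the claim.

### 2. Specialization

For part (b), choose a compact set of generic points that contains $(R^0/|R^0|,0)$ with probability at least $1-\vartheta/4$. Choose $\iota$ so that its closed $2\iota$-neighborhood $\mathcal K_0$ is still generic.

For large $P$ we have $\lambda\ge d^2/(2PM)$. So (E3) holds with $\rho_1=\bar\rho\,\ell$, where $\bar\rho>0$ is small and independent of $P$. The $Q$ block of $S^{t_1}$ tends to zero as $N\to\infty$. Therefore (E4) gives $z^{t_1}\in\ell\mathcal K$, where $\mathcal K=\bar\rho\,\mathcal K_0$ does not depend on $P$. Take $P_0$ large enough for Lemma 5 to apply to this set and for $\ell^2\le c$.

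Now fix $P\ge P_0$. Choose $r\in(0,c/2)$ so small that $\Psi_\pi\le2r$ implies both conclusions of the theorem. This is possible because (11) is continuous and equals (18) when $\Psi_\pi=0$.

By Lemma 5, there is a time $T$, independent of $N$ and $\eta$, at which every solution starting in $\ell\mathcal K$ has $\Psi_\pi\le r/2$ for some $\pi$. The field $F$ is Lipschitz. By (12) and the inequalities of Doob and Gronwall, the process follows this solution for $\lceil T/\delta\rceil$ steps after $t_1$, up to an error $C_T\eta+o(1)$ in probability. For small $\eta$ it therefore reaches $\Psi_\pi\le r$ at a time $t_1+O(N)\le(1+\varepsilon)t_*$.

Finally, $\Delta\Psi_\pi\preceq\delta$. On $r\le\Psi_\pi<2r$, property 2 of Lemma 5 and (12) give

$$\mathbb E\Delta\Psi_\pi\le\delta(-cr+C\eta)+C\delta^2\le-c\delta r/2$$

for small $\eta$. Apply Lemma 3 with $Z=\Psi_\pi$, $\beta=\delta$, $\zeta=1/2$ and $\gamma=0$. It shows that $\Psi_\pi<2r$ up to time $e^{N^c}$, with probability tending to one. The failure probabilities add up to at most $3\vartheta/4+o(1)$. ∎
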